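# Nonlinear Widths Govern the Recurrent and Streaming Memory of Softmax Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous nonlinear width of softmax attention counts the coordinates needed by an encoder that sees an entire history at once. During generation, memory must instead be updated token by token, indefinitely, and in finite precision. We prove that three quantities nevertheless agree: the width, the state dimension of a continuous recurrence accurate at all lengths, and the deterministic streaming memory in bits divided by $\log T$ at long horizons $T$. This holds for every compact query domain and compact path-connected key domain, up to factors polynomial in the head dimension and polylogarithmic in the score bound and inverse error. The recurrence is linear attention followed by one fixed piecewise-linear map of the state, and this nonlinearity is necessary. On high-dimensional Euclidean balls with scores bounded by $\rho$, the optimal state dimension is $e^{(1+o(1))\rho}$. Stable affine recurrences, including gated and delta-rule models, need $e^{(2-o(1))\rho}$ under any noise-tolerant readout. For a suitable vocabulary of $n$ keys, the two dimensions are $O(\log^4n)$ and $\Omega(n)$. All results concern the memory of a single head, not its running time.

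## I. Introduction

A softmax attention head represents tokens $(k_j,v_j)$ by the state $S=(N,D)$, where
$$N(q)=\sum_jv_je^{q^\top k_j},\qquad D(q)=\sum_je^{q^\top k_j},\qquad F_S(q)=\frac{N(q)}{D(q)}.$$
He and Yu [1] compare states through their outputs after a common continuation. They measure complexity by continuous nonlinear widths [7] in the resulting metric. A width, however, is an offline quantity. *How much memory is needed when the summary must be updated forever, and can a linear recurrence attain that amount?*

The two maintenance schemes in [1] leave this open. Merge-and-reduce needs storage that grows with the stream. Moment preservation has fixed storage, but its size is set by a linear feature expansion of the kernel. Neither size is related to the width. Widths and bit complexity are also treated there as separate measures.

**Primary results and supporting framework.** Let $r$ be the offline width at error $\varepsilon$, and let $\rho$ bound the scores. Let $\Lambda=O((d_k+d_v)\log((1+\rho)/\varepsilon))$ be the discretization parameter of Section II.

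- **Recurrent dimension.** One continuous recurrence $h_t=\Gamma(h_{t-1}+\psi(k_t,v_t))$ of dimension $O(\Lambda^6r)$ attains the same error at every length (Theorem 7).
- **Bits.** Beyond a horizon polynomial in $e^\rho\Lambda/\varepsilon$, deterministic streaming takes $\Lambda^{\pm O(1)}r\log T$ bits (Theorem 9). In this model, that answers the finite-bit question posed as Open Problem (ii) in [1].
- **Linear versus nonlinear updates.** Stable affine recurrences are nearly quadratically larger than optimal on balls, and can be exponentially larger on other domains (Theorems 11 and 12).

The supporting construction attaches an uncertainty interval to each dictionary token. A recompression is permitted only if the new total interval lies inside the old one at every query. Inclusion is transitive and additive, so errors cannot accumulate. With suitably chosen intervals, every state that cannot be narrowed is sparse.

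**Scope and attribution.** The metrics and positive lift come from [1]. We use the exponential-shift estimate of Miller, Peng, and Xu [9], the covering bound of Alon et al. [8], partial coloring [15], vector balancing [16], and Wang's counting argument [10]. Section VII compares the results with earlier work.

## II. States, Memory Models, and Discretization

### A. States and Metrics

Fix nonempty compact query and key domains $\mathcal Q,\mathcal X\subset\mathbb R^{d_k}$, with $\mathcal X$ path-connected. Put $\rho=\max|q^\top k|$. Values lie in the unit ball of a norm on $\mathbb R^{d_v}$, where $d_v\ge1$. Throughout, $0<\varepsilon\le10^{-5}$, and $C,c$ denote positive absolute constants. Products, logarithms, and inequalities of vectors are entrywise.

Let $\mathcal T$ be the set of tokens $x=(k,v)$. A *test* is a pair $y=(q,u)$ with $q\in\mathcal Q$ and $\|u\|_*\le1$. Set
$$a(y,x)=e^{q^\top k}\bigl(1+\tfrac12\langle u,v\rangle\bigr)\in\bigl[\tfrac12e^{-\rho},\tfrac32e^{\rho}\bigr].$$
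A positively weighted history $\mu$ has state $S(\mu)$ and lift $P_{S(\mu)}(y)=\int a(y,x)\,d\mu(x)$. The append-observational and Thompson metrics are
$$d_{\mathcal Q}(S,\hat S)=\sup_{q,\ t\ge0,\ \|g\|\le1}\left\|\frac{N(q)+tg}{D(q)+t}-\frac{\hat N(q)+tg}{\hat D(q)+t}\right\|,\qquad \tau(S,\hat S)=\sup_y\left|\log\frac{P_{\hat S}(y)}{P_S(y)}\right|.$$
By [1, Proposition 4 and Theorem 7], $d_{\mathcal Q}\le2\tau$, and $\tau\le4\operatorname{artanh}d_{\mathcal Q}+d_{\mathcal Q}$ when $d_{\mathcal Q}<1$. The metrics therefore have the same topology, and
$$\tau\le\varepsilon/2\ \Rightarrow\ d_{\mathcal Q}\le\varepsilon,\qquad d_{\mathcal Q}\le2\varepsilon\ \Rightarrow\ \tau\le11\varepsilon.\tag{1}$$

### B. Memory Models

**Definition 1 (Memory measures).** In each model, an arbitrary decoder must recover the state of every nonempty unit-weight history within $\varepsilon$ in $d_{\mathcal Q}$.

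1. $r_{\rm off}$ is the least $r$ such that every length $L$ admits a continuous encoder $\mathcal T^L\to\mathbb R^r$. The encoder and decoder may depend on $L$.
2. $r_{\min}$ is the least dimension of one encoder that is a $d_{\mathcal Q}$-continuous function of the state. This is the measure in [1], applied to histories of all lengths.
3. $r_{\rm rec}$ is the least dimension of a recurrence $h_t=U(h_{t-1},x_t)$ with $U$ continuous and one decoder for all $t$.
4. $B(T)$ is the least number of retained bits of a deterministic one-pass algorithm that is correct on all prefixes of length at most $T$. A clock is free, and transitions are arbitrary.

Models 2 and 3 supply encoders for model 1. Hence $1\le r_{\rm off}\le\min\{r_{\min},r_{\rm rec}\}$.

### C. Finite Dictionaries

Put $\theta=\varepsilon/10$. Choose a smallest set $X$ of tokens such that every token is at distance less than $\theta$ from $X$ in the pseudometric $\sup_y|\log a(y,x)-\log a(y,x')|$. Choose a set $Y$ of tests symmetrically. Define
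$$A=(a(y,x))_{y\in Y,\,x\in X},\qquad \Lambda=\log\frac{|X||Y|(1+\rho)}{\varepsilon},\qquad \delta=\frac{\theta}{2\Lambda}.$$
Volume bounds in the seminorms induced by $q^\top k$ and $\langle u,v\rangle$ give $|X|,|Y|\le(1+6\rho/\theta)^{d_k}(1+6/\theta)^{d_v}$. This is the bound on $\Lambda$ quoted above.

Let $\phi(x)$ be the probability vector on $X$ proportional to $(\theta-\operatorname{dist}(x,\cdot))_+$. It is continuous in $x$. Write $\bar w(\mu)=\int\phi\,d\mu$. Discretizing tokens costs $\theta$ in $\tau$, and discretizing tests costs $2\theta$. Thus
$$\|\log Aw-\log A\bar w(\mu)\|_\infty\le\kappa\ \Longrightarrow\ \tau(S(\mu),S(w))\le\kappa+3\theta.\tag{2}$$

Let $\mathcal P=\{\log Aw\}$ and $\mathcal P^*=\{\log A^\top\lambda\}$, where $w$ and $\lambda$ range over probability vectors. For either class $\mathcal G$, let $H(\mathcal G,\kappa)$ be the logarithm of its sup-norm covering number at radius $\kappa$.

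An index set $I$ is *$\gamma$-shattered* if there are thresholds $t_i$ with the following property. For each $J\subseteq I$, some $g\in\mathcal G$ has $g_i\ge t_i+\gamma$ on $J$ and $g_i\le t_i-\gamma$ on $I\setminus J$. Let $\operatorname{fat}(\mathcal G,\gamma)$ be the largest size of such a set.

For functions from $n$ points to an interval of length $b\ge\kappa$, [8, Lemma 3.5] gives $H(\mathcal G,\kappa)\le C(1+\operatorname{fat}(\mathcal G,\kappa/4))\log^2(2nb/\kappa)$. In our setting,
$$H(\mathcal G,\kappa)\le C\Lambda^2\bigl(1+\operatorname{fat}(\mathcal G,\kappa/4)\bigr),\qquad \delta\le\kappa\le1.\tag{3}$$
Finally, for $\kappa\le1$, Hoeffding's inequality and a union bound show that every member of either class is within $\kappa$ of one generated by an empirical distribution of
$$L(\kappa)=\lceil Ce^{4\rho}\Lambda/\kappa^2\rceil\tag{4}$$
points.

## III. Recompression Without Accumulation

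### A. Nested Intervals

Set
$$m=\min\bigl\{|X|,\ \lceil5H(\mathcal P^*,\delta)\rceil+2\bigr\}.\tag{5}$$
Given margins $\beta\in[0,\theta]^X$, put $A^\pm=A\operatorname{diag}(e^{\pm\beta_x})$. For nonnegative weights, write
$$w'\preceq w\quad\Longleftrightarrow\quad A^-w'\ge A^-w\ \text{ and }\ A^+w'\le A^+w.$$
This relation is transitive and is preserved by addition and positive scaling. Moreover, $w'\preceq w$ implies
$$e^{-\theta}Aw\le A^-w\le Aw'\le A^+w\le e^\theta Aw.\tag{6}$$

**Theorem 1 (Sparse nested reduction).** *There are margins $\beta$ and a continuous, piecewise-linear, positively homogeneous map $R:\mathbb R_+^X\to\mathbb R_+^X$ such that, for every $w$, $R(w)\preceq w$ and $R(w)$ has at most $m$ nonzero entries.*

*Proof.* *Step 1 (The map).* For fixed margins, consider the linear program
$$\min\{\mathbf 1^\top(A^+-A^-)w':\ w'\ge0,\ w'\preceq w\}.$$
Its feasible set is compact and contains $w$. Let $R(w)$ be the optimizer of least Euclidean norm. Homogeneity is immediate.

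By duality, the optimal value is continuous and piecewise linear in $w$. The optimal set is therefore a polyhedron with fixed constraint matrix and a continuous piecewise-linear right-hand side. The least-norm point of a nonempty polyhedron is a continuous piecewise-linear function of its right-hand side [13]. Hence $R$ has both properties.

*Step 2 (Its support).* Let $\lambda^\pm\ge0$ be optimal multipliers for the two families of nesting constraints. Put $f^\pm=A^\top(\mathbf1+\lambda^\pm)>0$. Dual feasibility and complementary slackness give $e^{\beta_x}f_x^+\ge e^{-\beta_x}f_x^-$ for all $x$, with equality on the support of $R(w)$. Thus
$$\operatorname{supp}R(w)\subseteq\operatorname*{argmax}_x\bigl(\log f_x^--\log f_x^+-2\beta_x\bigr).\tag{7}$$

*Step 3 (Choice of margins).* Assume $m<|X|$, since otherwise any margins suffice. Take independent standard exponential variables $\xi_x$ and set $\beta_x=\theta-2\delta\xi_x$. With probability at least $1-|X|e^{-\Lambda}>1/2$, all margins lie in $[0,\theta]$.

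Up to additive constants, both $\log f^\pm$ belong to $\mathcal P^*$. Approximate them by members $g^\pm$ of a fixed minimal $\delta$-net. Every maximizer in (7) is then within $1$ of the maximum of
$$Z_x=b_x+\xi_x,\qquad b=(g^--g^+)/(4\delta).$$
As $w$ varies, $b$ belongs to a fixed set of at most $e^{2H(\mathcal P^*,\delta)}$ vectors.

Fix one such $b$, and argue as in [9]. Condition on the set of the $m$ indices with largest $Z_x$ and on all remaining values. Let $t$ be the largest remaining value. By memorylessness, the top $m$ variables are independent with laws $\max(t,b_x)+\mathrm{Exp}(1)$. If more than $m$ variables lie within $1$ of the maximum, all the top $m$ are at most $t+1$. This has probability at most $(1-1/e)^m\le e^{-0.45m}$.

By (5), the union bound over $b$ is less than $1/2$. Some choice of margins therefore works for all $w$ simultaneously. ∎

Randomness serves only to prove that the margins exist. They are then fixed and public.

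### B. Recurrent and Fixed-Point Realizations

**Theorem 2 (Indefinite maintenance).** *With $m$ as in (5), the following hold.*

1. *There are a continuous $\psi:\mathcal T\to\mathbb R^{4m}$, a continuous, piecewise-linear, positively homogeneous $\Gamma$, a decoder $G$, and $\zeta>0$ such that*
$$h_0=0,\qquad h_t=\Gamma(h_{t-1}+\psi(x_t))\tag{8}$$
*satisfies $d_{\mathcal Q}(S_t,G(h))\le\varepsilon$ for all $t\ge1$ and $\|h-h_t\|\le\zeta$. Here $S_t$ is the exact state.*
2. *$r_{\min}\le4m$.*
3. *$B(T)\le Cm(\Lambda+\rho+\log T)$.*

*Proof.* *Part 1.* Let $\Phi$ be a $4m\times|X|$ Vandermonde matrix with distinct nodes. For some $K$, every $4m$-sparse $z$ satisfies $\|z\|_\infty\le K\|\Phi z\|_1$. Define
$$\Xi(h)_x=\min\{w_x+K\|h-\Phi w\|_1:\ w\ge0,\ |\operatorname{supp}w|\le2m\}.$$
Each coordinate is a minimum of finitely many linear-program values. The map $\Xi$ is nonnegative, Lipschitz, piecewise linear, and homogeneous. Also $\Xi(\Phi w)=w$ for nonnegative $2m$-sparse $w$.

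Set $\Gamma=\Phi\circ R\circ\Xi$, $\psi=\Phi\circ R\circ\phi$, and $G(h)=S(\Xi(h))$, with an arbitrary value when $\Xi(h)=0$. Let $\bar w_t=\sum_{j\le t}\phi(x_j)$. By induction, $h_t=\Phi w_t$ for an $m$-sparse $w_t\preceq\bar w_t$.

Put $\nu=\theta e^{-2\rho}/12$. Choose $\zeta$ so that a perturbation of size $\zeta$ changes $\Xi$ by at most $\nu$ in $\ell_1$. Since $Aw_t\ge e^{-\theta-\rho}/2$, this changes $\log Aw_t$ by at most $\theta$. Equations (6) and (2) give $\tau\le5\theta$, and (1) applies.

*Part 2.* Cover the metric space of states by open $\tau$-balls of radius $\theta$ centered at states $S(\mu_i)$. Take a subordinate locally finite partition of unity $\chi_i$. The weighted history $\mu_S=\sum_i\chi_i(S)\mu_i$ is within $\theta$ of $S$. The encoder $S\mapsto\Phi R(\bar w(\mu_S))$ is continuous, and $G$ decodes it with $\tau\le5\theta$.

*Part 3.* Store $w_t$, now obtained by rounding the entries of $R(w_{t-1}+\phi(x_t))$ down to multiples of $\nu/m$. Each rounding removes mass at most $\nu$. By induction,
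$$A^+w_t\le A^+\bar w_t,\qquad A^-w_t\ge A^-\bar w_t-\tfrac32e^\rho\nu t\,\mathbf1\ge e^{-\theta}A^-\bar w_t.$$
The last step uses $A^-\bar w_t\ge te^{-\theta-\rho}/2$. Thus (2) holds with $\kappa=2\theta$. The first inequality also bounds each weight by $4e^{2\rho}T$. Storing $m$ indices and weights takes the stated number of bits. ∎

**Remark 1 (Merges and gates).** The invariant $\Xi(h)\preceq\bar w(\mu)$ also survives the merge $(h,h')\mapsto\Gamma(h+h')$ and the rescaling $h\mapsto gh$ for $g>0$. The same error bound therefore holds for arbitrary merge trees and for attention with scalar forget gates.

## IV. Offline Width and Recurrent Dimension

It remains to bound $m$ using an arbitrary encoder, which need not store tokens or support updates.

### A. Balanced Weights

**Definition 2 (Balance).** The matrix $A$ is *$(s,\eta)$-balanced* if the following holds for every positive weight vector $w$ on a set $I$ of at least $s$ tokens. Some $z\in[-1,1]^I$ has at least $|I|/4$ entries equal to $\pm1$ and satisfies $|A(wz)|\le\eta Aw$.

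**Lemma 3 (Two sources of balance).**

1. *$A$ is $(2r_{\rm off}+2,\,11\varepsilon)$-balanced. So is the matrix formed from any other finite sets of tokens and tests.*
2. *For $0<\kappa\le1$, $A$ is $(8H(\mathcal P,\kappa)+8\log(3/\kappa)+1,\,5\kappa)$-balanced.*

*Proof.* Write $I=\{x_1,\dots,x_n\}$, $w^z=w(2+z)$, and $p^z=w^z/\|w^z\|_1$. We use the inequality $|a-b|\le\frac12(a+b)|\log(a/b)|$.

*Part 1.* Put $r=r_{\rm off}$. Choose a path $\omega:[1,n]\to\mathcal T$ with $\omega(j)=x_j$. For a probability vector $p$, define a length-$L$ history $\mathbf x_L(p)$ whose $t$-th token is
$$\omega\Bigl(1+\sum_{j<n}\operatorname{clip}_{[0,1]}\bigl(t-L(p_1+\dots+p_j)\bigr)\Bigr).$$
This history is continuous in $p$ and contains at least $Lp_j-2$ copies of $x_j$. Its empirical distribution therefore tends to $p$ in total variation, uniformly in $p$.

With $E_L$ the offline encoder, set
$$g_L(z)=\bigl(\|w^z\|_1,\ E_L(\mathbf x_L(p^z))\bigr)\in\mathbb R^{r+1}.$$
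The $(r+1)$-skeleton of $[-1,1]^n$ is $r$-connected and does not contain $0$. It therefore receives an odd continuous map from the sphere $S^{r+1}$ [14, Proposition 5.3.2]. Borsuk–Ulam gives a point $z_L$ of the skeleton with $g_L(z_L)=g_L(-z_L)$.

By (1), the two colliding histories are within $11\varepsilon$ in $\tau$. Let $z$ be a limit point of the $z_L$. Since $w^z$ and $w^{-z}$ have equal mass, $\|\log Aw^z-\log Aw^{-z}\|_\infty\le11\varepsilon$. Hence $|A(wz)|\le11\varepsilon Aw$. At least $n-r-1\ge n/2$ entries of $z$ equal $\pm1$.

*Part 2.* We use the pigeonhole argument of [15]. Label each $z\in\{\pm1\}^n$ by a $\kappa$-net point near $\log Ap^z$ and by $\lfloor\kappa^{-1}\log(\|w^z\|_1/\|w\|_1)\rfloor$. There are at most $3e^{H(\mathcal P,\kappa)}/\kappa<e^{n/8}$ labels.

A Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ points. So two vectors $z',z''$ share a label and differ in at least $n/4$ entries. Then $\|\log Aw^{z'}-\log Aw^{z''}\|_\infty\le3\kappa$, and $z=(z'-z'')/2$ satisfies $|A(wz)|\le\frac92\kappa Aw$. ∎

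**Lemma 4 (Accuracy amplification).** *Let $A$ be $(s,\eta)$-balanced with $\eta\le1/3$, and let $K\ge1$ be an integer. For positive weights $w$ on a set $I$ with $|I|\ge52sK\log(2K|Y|)$, some $z\in[-1,1]^I$ satisfies*
$$\|z\|_1\ge|I|/8,\qquad |A(wz)|\le\eta\sqrt{8\log(4|Y|)/K}\;Aw.$$

*Proof.* The *share* of $x$ at $y$ is $A_{yx}w_x/(Aw)_y$. Call a set *dominant* if each of its tokens carries more than $2/3$ of that set's total at some test. Such a set has fewer than $s$ elements, because a single entry $z_x=\pm1$ would violate balance.

Put $\sigma=1/(3K\log(2K|Y|))$. Call a token heavy if its share exceeds $\sigma$ at some test. Sample each token of $I$ independently with probability $\sigma/4$. Given that a heavy token is sampled, Markov's inequality shows that the other sampled tokens have total share below $\sigma/2$ at its test with probability at least $1/2$. The sampled heavy tokens for which this happens form a dominant set. Taking expectations, there are at most $8s/\sigma$ heavy tokens.

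Assign the remaining tokens independently and uniformly to $K$ groups. By Chernoff's inequality, a given group has share at least $2/K$ at a given test with probability at most $e^{-1/(3K\sigma)}=1/(2K|Y|)$. Fix an assignment in which this never happens.

Balance each group of size at least $s$, and put $z=0$ elsewhere. At most $8s/\sigma+Ks\le|I|/2$ tokens are left out, so $\|z\|_1\ge|I|/8$. Each group contributes at most $2\eta/K$ in absolute value to $(A(wz))_y/(Aw)_y$. Multiply the groups by independent random signs. By Hoeffding's inequality, the required bound fails at each test with probability at most $1/(2|Y|)$. ∎

**Lemma 5 (Shattering obstructs balance).** *Let $I\subseteq X$ be $\gamma$-shattered by $\mathcal P^*$ with thresholds $t_x$, where $\gamma\le1$. Let $w_x$ be proportional to $e^{-t_x}$ on $I$. If $|A(wz)|\le\eta Aw$, then $\gamma\|z\|_1\le3\eta|I|$.*

*Proof.* We may assume $w_x=e^{-t_x}$ and $\sum_xz_x\ge0$. Choose $\lambda$ so that $f_x=w_x(A^\top\lambda)_x$ is at least $e^\gamma$ where $z_x>\eta$, and at most $e^{-\gamma}$ elsewhere. Averaging the hypothesis against $\lambda$ gives
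$$0\ge\sum_x(z_x-\eta)f_x\ge\sum_x(z_x-\eta)+\frac\gamma2\sum_x|z_x-\eta|\ge\frac\gamma2\|z\|_1-\frac32\eta|I|.\qquad∎$$

### B. Equivalence of the Continuous Models

**Proposition 6 (Balance bounds the cache).** *If $A$ is $(s,\eta)$-balanced with $s\ge1$ and $0<\eta\le5000\varepsilon$, then $m\le C\Lambda^6s$.*

*Proof.* Take $\gamma=\delta/4$ and $K=\lceil5000(\eta/\gamma)^2\log(4|Y|)\rceil=O(\Lambda^3)$. Suppose a $\gamma$-shattered subset of $X$ met the size condition of Lemma 4. Lemma 5 would then give
$$\gamma\le24\eta\sqrt{8\log(4|Y|)/K}<\gamma.$$
Hence $\operatorname{fat}(\mathcal P^*,\delta/4)=O(\Lambda^4s)$. Apply (3) and (5). ∎

**Theorem 7 (Width determines recurrent dimension).** *For all domains and errors in Section II,*
$$r_{\rm off}\le r_{\rm rec}\le C\Lambda^6r_{\rm off},\qquad r_{\rm off}\le r_{\min}\le C\Lambda^6r_{\rm off}.$$
*The upper bound on $r_{\rm rec}$ is attained by a recurrence of the form (8).*

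*Proof.* Combine Lemma 3(1), Proposition 6, and Theorem 2. ∎

## V. Finite-Bit Streaming Complexity

We next show that a large width forces many independent counters, whatever the key geometry. The counting lemma is a version of Wang's theorem [10], and the proof adapts his interval argument.

**Lemma 8 (Parallel counting).** *A deterministic program with a clock reads $n$ vectors in $\{0,1\}^f$, where $n$ is even and $f\ge1$. Suppose inputs reaching the same final state have sums differing by at most $n/8$ in every coordinate. Then at some time the program has at least $(n/32)^{f/2}$ states.*

*Proof.* Label each reachable state at each time by the coordinatewise minimum $l$ and maximum $u$ of the input sums leading to it. Reading $\sigma$ produces labels $l'\le l+\sigma$ and $u'\ge u+\sigma$.

For a target $g\in\{0,\dots,n/2\}^f$, first supply $n/2$ vectors with sum $g$. Afterwards supply $\sigma_i=1$ exactly when $l_i<g_i$. The inequality $l\le g$ persists, while $u_i-g_i$ is at least the number of later ones in coordinate $i$. So each coordinate receives at most $n/8$ later ones.

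Consequently, in at least half of the last $n/2$ steps, $l$ agrees with $g$ in at least $f/2$ coordinates. Some single time has this property for at least half of all targets. One state serves at most $2^f(n/2+1)^{f/2}$ targets. The number of states is therefore at least $2^{-f-1}(n/2+1)^{f/2}\ge(n/32)^{f/2}$. ∎

**Theorem 9 (Width determines streaming bits).** *Let $T_0=(64L(\varepsilon))^2$, with $L$ as in (4). For every $T\ge T_0$,*
$$c\Lambda^{-8}\,r_{\rm off}\log T\ \le\ B(T)\ \le\ C\Lambda^7\,r_{\rm off}\log T.$$

*Proof.* The upper bound follows from Theorem 2(3), since $m\le C\Lambda^6r_{\rm off}$ and $\rho=O(\log T)$.

*Step 1 (Many tests are shattered).* Put $\gamma=208\varepsilon$ and $f=\operatorname{fat}(\mathcal P,\gamma)$. Reversing a unit value changes a suitable test by a factor of $3$. Since $\log3-4\theta\ge2\gamma$, we have $f\ge1$.

By (3) and Lemma 3(2) with $\kappa=4\gamma$, the matrix $A$ is $(C\Lambda^2f,\,4160\varepsilon)$-balanced. Proposition 6 and Theorem 2 give
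$$r_{\rm off}\le4m\le C\Lambda^8f.\tag{9}$$

*Step 2 (The tests act as counters).* Let $J\subseteq Y$ be shattered, with $|J|=f$ and thresholds $t_y$. Consider the compact convex set
$$\bigl\{(e^{-t_y}(Aw)_y)_{y\in J}:\ w\text{ a probability vector}\bigr\}.$$
It meets every closed orthant based at any given point of $[e^{-\gamma},e^\gamma]^J$. No hyperplane can strictly separate it from that point, so it contains the whole box.

In particular, it contains $\mathbf1+\gamma\sigma$ for every $\sigma\in\{0,1\}^J$. By (4), each $\sigma$ is represented by a block of $L(\varepsilon)$ unit-weight tokens whose lift at each $y\in J$ is within a factor $e^{\varepsilon}$ of $L(\varepsilon)e^{t_y}(1+\gamma\sigma_y)$.

*Step 3 (Reduction).* Feed the algorithm $n$ such blocks, where $n$ is the largest even integer at most $T/L(\varepsilon)$. Suppose two sequences with count vectors $b,b'$ reach the same state. By (1),
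$$\left|\log\frac{n+\gamma b_y}{n+\gamma b'_y}\right|\le13\varepsilon,\qquad\text{so}\qquad|b_y-b'_y|\le\frac{26\varepsilon n}{\gamma}=\frac n8.$$
Since $n/32\ge\sqrt T$, Lemma 8 gives $B(T)\ge\frac f4\log_2T$. Now apply (9). ∎

## VI. Separation from Affine Recurrences

### A. Long Runs Make Gates Additive

**Definition 3 (Stable affine recurrence).** A recurrence $h_t=W(x_t)h_{t-1}+b(x_t)$ is *stable* if $W(x)^{2i}$ converges as $i\to\infty$ for each token $x$. Let $r_{\rm aff}$ be the least dimension of such a recurrence for which there are $\zeta>0$ and arbitrary readouts $O_t$ with
$$\|O_t(h,q)-F_{S_t}(q)\|\le\varepsilon\qquad\text{for all histories, all }q,\text{ and all }\|h-h_t\|\le\zeta.$$

Stability holds for symmetric transitions with spectrum in $[-1,1]$ and for transitions of spectral radius below one. It covers the state updates of linear attention, Mamba-2, DeltaNet, and Gated DeltaNet [18]–[20], with arbitrary feature maps. It also covers the moment vector of [1].

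Only current outputs are required, and $\zeta$ may be arbitrarily small. The nonlinear recurrence (8) meets the same readout requirement.

**Lemma 10 (An invisible subspace).** *Assume $0\in\mathcal X$, and fix keys $k_1,\dots,k_n$. Write $D_p(q)=\sum_jp_je^{q^\top k_j}$. There is a subspace $Z\subseteq\mathbf1^\perp$, of codimension at most $r_{\rm aff}+1$ in $\mathbb R^n$, such that*
$$D_{z^+}(q)\le\tfrac32D_{z^-}(q)\qquad\text{for all }z\in Z,\ q\in\mathcal Q,$$
*where $z^\pm$ are the positive and negative parts of $z$.*

*Proof.* Fix a unit value $v$. Two copies of $(k_j,v)$ act by an affine map $h\mapsto W_jh+b_j$. The powers of $W_j$ converge geometrically to the projection $E_j$ onto $\ker(I-W_j)$ along the range of $I-W_j$. Write $b_j=E_jb_j+(I-W_j)g_j$. Then $i$ applications of the map give
$$W_j^i(h-g_j)+g_j+iE_jb_j.$$

Supply $2i_j$ copies of $(k_j,v)$ for $j=1,\dots,n$ in turn, where every $i_j=\Theta(s)$ and $s\to\infty$. All intermediate states are $O(s)$, so replacing each $W_j^{i_j}$ by $E_j$ costs $o(1)$. The final state is
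$$h_*+\sum_ji_j\psi_j+o(1),\qquad\psi_j=E_n\cdots E_jb_j,$$
with $h_*$ fixed. Let $Z=\{z:\sum_jz_j\psi_j=0,\ \sum_jz_j=0\}$.

Suppose $z\in Z$ violates the conclusion at $q$. For small $\kappa>0$, the vectors $p^\pm=z^\pm+\kappa\mathbf1$ still satisfy $D_{p^+}(q)>\frac32D_{p^-}(q)$. Dirichlet's approximation theorem gives a sequence $s\to\infty$ along which both $sp^\pm$ are within $o(1)$ of integer vectors. The corresponding histories eventually have equal lengths, and their recurrent states differ by $o(1)$.

Append $\lceil2sD_{p^-}(q)\rceil$ copies of $(0,-v)$ to both. The powers of its transition are bounded, so the states still differ by $o(1)$. The true outputs tend to
$$\frac{D_{p^+}(q)-D_{p^-}(q)}{D_{p^+}(q)+D_{p^-}(q)}\,v\qquad\text{and}\qquad0.$$
These differ by more than $1/5>2\varepsilon$, contradicting Definition 3. ∎

### B. Euclidean Balls

**Theorem 11 (Quadratic separation).** *Let $\mathcal X$ and $\mathcal Q$ be centered Euclidean balls of radii $1$ and $\rho\ge1$, and give values the Euclidean norm. If $\alpha=2\sqrt{\rho/d_k}<1$, then*
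$$\tfrac14e^{(1-\alpha)\rho}-1\le r_{\rm off}\le r_{\rm rec}\le C\rho^2\Lambda^{7/2}\frac{e^\rho}{\varepsilon},\qquad r_{\rm aff}\ge\tfrac49e^{2(1-\alpha)\rho}-1.$$
*In particular, if $\rho=o(d_k)$ and $\log((d_k+d_v)/\varepsilon)=o(\rho)$, then for $T\ge T_0$,*
$$r_{\rm rec}=e^{(1+o(1))\rho},\qquad B(T)=e^{(1+o(1))\rho}\log T,\qquad r_{\rm aff}\ge e^{(2-o(1))\rho}.$$

The regime includes $d_v=d_k$ and $\rho=\sqrt{d_k}$ at fixed error, the standard score scale for RMS-normalized queries and keys.

*Proof.* *Upper bound.* Let $I_0\subseteq X$ be $\gamma$-shattered by $\mathcal P^*$, with $\gamma=\delta/4$. Its thresholds lie in an interval of length $2\rho+\log3$. On some subset $I$ of size $n\ge|I_0|/(2\rho+3)$, the weights of Lemma 5 can therefore be scaled into $[1,e]$.

Let $\bar k$ be the mean key of $I$. Jensen's inequality gives $(Aw)_{(q,u)}\ge\frac n2e^{q^\top\bar k}$. The mean of $\|k-\bar k\|$ is at most $1$. Hence the set $I'\subseteq I$ on which $\|k-\bar k\|\le1+1/\rho$ has at least $n/(1+\rho)$ elements.

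On $I'$, the power series of the exponential expresses
$$e^{-q^\top\bar k}A_{yx}=e^{q^\top(k-\bar k)}\bigl(1+\tfrac12\langle u,v\rangle\bigr)$$
as the inner product of a test vector and a token vector, each of squared norm at most $\frac32e^{\rho+1}$.

By Banaszczyk's theorem [16], vectors of norm at most one can be signed so that their sum has inner product $O(\sqrt{\log(2|Y|)})$ in absolute value with each of $|Y|$ given unit vectors. We obtain signs $z$ on $I'$, extended by zero, with $|A(wz)|\le(Ce^\rho\sqrt\Lambda/n)Aw$.

Lemma 5 gives $\gamma n/(1+\rho)\le Ce^\rho\sqrt\Lambda$. Thus $|I_0|\le C\rho^2\Lambda^{3/2}e^\rho/\varepsilon$. Apply (3), (5), and Theorem 2.

*Offline lower bound.* A spherical cap at inner product $\alpha$ has measure at most $e^{-d_k\alpha^2/2}=e^{-2\rho}$. Greedy selection yields at least $e^{2\rho}$ unit keys with pairwise inner products at most $\alpha$.

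Any $\lfloor\frac12e^{(1-\alpha)\rho}\rfloor$ of them, with unit weights, form a dominant set at the tests $(\rho k_j,0)$. By Lemma 3(1) and the opening observation in the proof of Lemma 4, this number is below $2r_{\rm off}+2$.

*Affine lower bound.* Let $n=2(r_{\rm aff}+1)$. We may assume $n\le e^{2\rho}$ and choose $n$ of these keys. Let $\Pi$ be the orthogonal projection onto the subspace of Lemma 10. Since $\operatorname{tr}\Pi\ge n/2$, some $z=\Pi e_i$ has $z_i=\|z\|_2^2\ge1/2$. Hence
$$\|z^-\|_1=\tfrac12\|z\|_1\le\tfrac12\sqrt n\,\|z\|_2\le\sqrt{r_{\rm aff}+1}\;z_i.$$
At $q=\rho k_i$, Lemma 10 gives $e^\rho z_i\le\frac32e^{\alpha\rho}\sqrt{r_{\rm aff}+1}\,z_i$, which is the claimed bound.

In the asymptotic regime, $\alpha\to0$ and $\Lambda=e^{o(\rho)}$. The formula for $B(T)$ follows from Theorem 9. ∎

### C. Vocabularies with Bounded Scores

**Theorem 12 (Exponential separation).** *Let $n\ge2$ be a power of two. Let $\mathcal Q$ consist of the rows of an $n\times n$ Hadamard matrix, let $\mathcal X=\bigcup_j[0,e_j]$, and let $d_v=1$. Then*
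$$r_{\rm rec}\le C\varepsilon^{-2}\log^4(n/\varepsilon),\qquad r_{\rm aff}\ge n/2.$$

*Proof.* Here $\rho=1$ and $|X|,|Y|\le Cn/\varepsilon^2$, so $\Lambda=O(\log(n/\varepsilon))$. By (4),
$$H(\mathcal P^*,\delta)\le L(\delta)\log|Y|=O(\Lambda^4/\varepsilon^2).$$
Theorem 2 gives the upper bound.

Suppose $r_{\rm aff}+1\le n/2$. Apply Lemma 10 to $e_1,\dots,e_n$, and let $\Pi$ project onto $Z$. Since $\sum_q\|\Pi q\|_2^2=n\operatorname{tr}\Pi$, some $z=\Pi q$ has $q^\top z=\|z\|_2^2\ge n/2$. Then $\|z\|_1\le\sqrt2\,q^\top z$.

Using $e^{q_j}=\cosh1+q_j\sinh1$ and $\sum_jz_j=0$, we obtain
$$\frac{D_{z^+}(q)}{D_{z^-}(q)}\ge1+\frac{(\sinh1)\,q^\top z}{e\|z\|_1/2}\ge1+\frac{\sqrt2\sinh1}{e}>\frac32,$$
a contradiction. ∎

## VII. Related Work, Novelty, and Scope

### A. Comparison with Earlier Results

| Prior work | What it establishes | What is added here |
|---|---|---|
| He and Yu [1] | Widths of specific families; length-independent maintenance from fixed features | A continuous update whose dimension is controlled by the width of all histories |
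| He and Yu [2]; Wang [10] | Logarithmic deterministic bit laws for orthogonal or low-coherence dictionaries, and for counters | The coefficient of $\log T$ for arbitrary geometry, identified with the width |
| Liberty, Andoni, and Kleiner [3]; Cohen [4] | Offline coresets with $e^\rho/\varepsilon$ dependence for centered keys | That dependence for one recurrence at all lengths, without centering |
| Chen et al. [5] | Randomized streaming in space $e^{(1+o(1))\rho}\operatorname{polylog}(T)/\varepsilon$, with per-query guarantees | Deterministic guarantees for all queries, with the exact order of growth in $T$ |
| Jenkinson Alvarez [6] | For exact weighted kernel attention, additive states have optimal dimension | At positive error, nonlinear states can be exponentially smaller |

The static exponent in Theorem 11 was known from [3]–[5], and our estimate uses their ideas of balancing and recentering. Because our algorithm is deterministic, it also handles adaptively generated streams, a setting raised in [5]. Its error criterion differs from theirs for vector outputs.

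Misra–Gries summaries [11], which are mergeable [12], are the classical example of recompression without accumulation. Their quadratic advantage over deterministic linear sketches (see [17]) is the model for Theorem 11. Randomized methods remove length dependence from streaming coresets for clustering and subspace embeddings [21]. Theorems 7 and 9 start from an arbitrary continuous encoder and give bounds in both directions.

### B. Model Boundaries, Open Problems, and Conclusion

**Model boundaries and open problems.** The cache contains dictionary tokens that need not occur in the input. Evaluating $\Gamma$ involves programs whose size can be exponential in the head dimension. The constants and powers of $\Lambda$ are not optimized, and the equivalences are informative when the width exceeds those powers. The affine lower bounds concern one layer, and exclude expanding transitions and undamped complex rotations. We do not determine the exact affine exponent on balls, or whether a recurrence of near-optimal dimension can have an efficient update.

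**Conclusion.** Up to powers of $\Lambda$, the offline nonlinear width is both the dimension needed to maintain attention forever and the number of deterministic bits needed per doubling of the horizon. One fixed nonlinearity on an additive state attains it. Stable gating and delta-rule updates in general do not.
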